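# Physics-Informed Regression without Boundary Data: Parametric Interior Rates for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a function from $n$ noisy point values when it solves a known partial differential equation with unknown boundary values. For nonlinear uniformly elliptic and parabolic equations with measurable coefficients, we prove that the squared error on any interior region is of order $1/n$, although the solution class is infinite-dimensional. The estimator fits averaged residuals at all scales. Its analysis shows that the observations damp the unknown boundary values exponentially, as a discount term would. For every such equation with a maximum principle and a solvable Dirichlet problem on a cube, the minimax risk at distance $\delta$ from the boundary is of exact order $n^{-1}\max\{\delta,n^{-1/q}\}^{1-q}$, where $q$ is the elliptic or parabolic dimension. Two further results mark the limits of this phenomenon. A linear constant-coefficient equation gives the parametric interior rate if and only if it is hypoelliptic. For a Hamilton–Jacobi–Bellman equation in three dimensions, physics-informed least squares with the usual tunings misses that rate by a power of $n$.

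**Keywords:** physics-informed machine learning; minimax rates; nonlinear elliptic and parabolic equations; interior estimates; hypoellipticity

## 1. Introduction

Physics-informed regression combines noisy observations of a function with a differential equation that the function satisfies. Its basic statistical question is how much the equation speeds up learning. Doumèche et al. (2024) posed this question and obtained a nearly parametric rate in a one-dimensional example. Doumèche et al. (2025) recorded the extension to other operators as open.

Recent work gives an answer for linear equations with constant coefficients, with the error measured on the whole domain. Without boundary values, exact solutions of Sobolev smoothness $s$ in $d$ variables are learned at the rate $n^{-2s/(2s+d-1)}$ (Doumèche, 2026). The equation thus removes only one dimension. To our knowledge, two parts of the question remain open. What is the minimax rate when the equation is nonlinear? When can an equation with infinitely many independent solutions still give the parametric rate?

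We answer the first question for uniformly elliptic and parabolic equations. We answer the second for the interior risk, both for these equations and for all scalar constant-coefficient equations.

Our starting point is an idea of Kim et al. (2025), who analyze neural policy iteration without boundary data. They show that the discount attenuates unknown boundary values exponentially across a buffer. They then combine this with interior regularity in a recursion on nested domains.

A discount cannot do this work in regression. The equation may have none, and a fixed buffer would attenuate only by a fixed factor. We obtain the attenuation from the data instead. If two solutions nearly agree somewhere in each cell of size $h$, their difference decays away from the boundary at a rate of order $1/h$. Small cells attenuate strongly but contain few observations, so they are noisy. On nested domains, however, the noise at each scale is itself attenuated by the coarser scales, and no logarithmic factor is lost.

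**Contributions**

- We prove an $O(1/n)$ interior risk bound for nonlinear equations with measurable coefficients. It allows an unknown design density, finite-variance noise and an inexact equation (Theorem 5.3).
- We determine the minimax risk for all small buffer widths, including zero. The lower bound holds for each equation separately and also rests on attenuation (Theorem 5.6).
- For constant coefficients, we prove that the interior risk is of order $1/n$ if the operator is hypoelliptic, and at least of order $n^{-2s/(2s+1)}$ otherwise (Theorem 6.1).
- We show that Sobolev-penalized least squares can miss the interior rate even when the equation is enforced exactly (Theorem 7.2).

## 2. Related Work

**Rates for physics-informed regression.** Arnone et al. (2022) study elliptic penalties with prescribed boundary conditions. Doumèche et al. (2024, 2025) formulate linear PDE penalties as kernel methods, and Scampicchio et al. (2025) treat linear elliptic penalties with dependent data. Brogat-Motte et al. (2026) treat noisy observations of a linear differential operator. The preprint arXiv:2612.37278 obtains the parametric rate for exact laws with a finite-dimensional null space.

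The closest work is Doumèche (2026). Besides the rate quoted above, it quantifies the effect of model error, and it shows for some nonlinear equations that a large error removes the gain. These results concern the risk on the whole domain. Binev et al. (2024) study noiseless recovery for linear elliptic equations with unknown boundary values.

**Interior estimates and determining data.** Besides Kim et al. (2025), several earlier ideas enter our proofs. Nodal values were shown to determine solutions of dissipative equations by Foias and Temam (1984). Nitsche and Schatz (1974) control interior errors through weak norms. Målqvist and Peterseim (2014) derive exponential decay from vanishing local averages in linear problems. Collet and Eckmann (1999) count solutions on shrinking domains.

On the statistical side, multiresolution residual criteria go back to Nemirovski (1985) and Davies and Kovac (2001). Extracting a local packing by pigeonholing is a device of Yang and Barron (1999). Section 7 is related to the plug-in property of Bickel and Ritov (2003).

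## 3. Regression under a PDE prior

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded and open. We observe independent, identically distributed pairs
$$
(X_i,Y_i),\qquad Y_i=u(X_i)+\xi_i,\qquad i=1,\dots,n,
$$
where $u$ belongs to a known class $\mathcal F$ of exact or approximate solutions.

**Notation.** In the *elliptic case*, $\rho(x,y)=\max_i|x_i-y_i|$ and $q=d$. In the *parabolic case*, $x_d$ is time, the last term in the maximum is replaced by $|x_d-y_d|^{1/2}$, and $q=d+1$.

The open $\rho$-ball $B=B_r(x)$ has volume $|B|=2^dr^q$, and $\frac12B=B_{r/2}(x)$. A *cell of size $h$* is a half-open box of the grid with spacing $h$ in space and, in the parabolic case, $h^2$ in time. It has $\rho$-diameter $h$ and volume $h^q$. We put
$$
\Omega_\delta=\{x:\rho(x,\Omega^c)>\delta\}.
$$
Positive constants $c,C$ may change between lines.

**Assumption 3.1 (Standing assumptions).**

- **(A1) Sampling.** $X_1\in\Omega$ has a density bounded below by $p_0>0$. Moreover $\mathbb E[\xi_1\mid X_1]=0$ and $\mathbb E[\xi_1^2\mid X_1]\le\sigma^2$.
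- **(A2) Amplitude.** $u\in\mathcal F\subset C(\Omega)$, and $|v|\le K$ for all $v\in\mathcal F$.
- **(A3) Interior regularity of differences.** There are $\alpha\in(0,1]$, $C_0\ge1$ and $\tau\ge0$ with the following property. If $w$ is the difference of two members of $\mathcal F$, $r\le1$ and $B_r(x)\subset\Omega$, then
$$
|w(x)-w(y)|\le C_0\Big(\frac{\rho(x,y)}r\Big)^\alpha\Big(\sup_{B_r(x)}|w|+\tau\Big),\qquad y\in B_r(x).
$$

The upper bound uses the equation only through (A3). We next describe the classes to which it applies. Fix $p>d$.

**Definition 3.2 (Uniformly elliptic and parabolic classes).** The class $\mathcal F$ is *uniformly elliptic with defect $\tau$* if each difference $w$ of two members is a $W^{2,p}_{\rm loc}$ solution of the first equation below, or a weak solution of the second:
$$
-\operatorname{tr}(aD^2w)+b\cdot\nabla w+c_0w=f,\qquad
-\operatorname{div}(a\nabla w)+b\cdot\nabla w+c_0w=f. \tag{1}
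$$
The coefficients are measurable and may depend on the pair. For fixed $\nu,\Lambda>0$ they satisfy
$$
z\cdot az\ge\nu|z|^2,\qquad |a|,|b|,|c_0|\le\Lambda,\qquad \|f\|_{L^p(\Omega)}\le\tau .
$$
A *uniformly parabolic* class is defined by adding $\partial_tw$ to the left sides, taking the other derivatives in space, and using the corresponding parabolic solution spaces.

Such classes satisfy (A3), with $\alpha$ and $C_0$ depending only on $d,p,\nu,\Lambda$. For $y\in B_{r/2}(x)$ this is the rescaled interior Hölder estimate of Krylov–Safonov or De Giorgi–Nash–Moser (Gilbarg and Trudinger, 2001, Chapters 8–9; Lieberman, 1996, Chapters VI–VII). For the remaining $y$ it is trivial once $C_0\ge4$.

**Remark 3.3 (Examples).** Let $F(x,v,\nabla v,D^2v)$ be measurable in $x$, uniformly Lipschitz in its other arguments, and uniformly elliptic. Subtracting two equations shows that
$$
\mathcal F=\{v\in W^{2,p}_{\rm loc}(\Omega):\ |v|\le K,\ \|F[v]\|_{L^p(\Omega)}\le\tau/2\}
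$$
is uniformly elliptic with defect $\tau$. This includes Bellman and Isaacs equations with controlled diffusion.

The same holds for $-\operatorname{div}\mathbf a(x,\nabla v)=g(x,v,\nabla v)$ when $g$ is Lipschitz in $(v,\nabla v)$ and the Jacobian of $\mathbf a(x,\cdot)$ is bounded and uniformly elliptic. The parabolic versions include scalar reaction–diffusion equations. By (A2), Lipschitz continuity in $v$ is needed only on $[-K,K]$.

For minimax statements we take $\Omega=(0,1)^d$, the uniform design and independent $N(0,\sigma^2)$ noise with $\sigma>0$. For $D\subset\Omega$, define
$$
\mathcal R_n(\mathcal F,D)=\inf_{\hat u}\sup_{u\in\mathcal F}\mathbb E\|\hat u-u\|_{L^2(D)}^2 .
$$

## 4. Multiscale physics-informed regression

Set
$$
A=(eC_0)^{1/\alpha},\qquad L=2q+1,\qquad \gamma=2^{-L},
$$
and let $j_0$ be the least integer with $2^{j_0}\ge8LA$. For a ball $B\subset\Omega$ of radius $R\le1$ and $j\ge0$, let $\mathcal Q_j(B)$ be the family of cells of size $h_j=2^{-j_0-j}R$ contained in $B$. Then
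$$
\#\mathcal Q_j(B)\le C2^{qj},\qquad |Q|\ge c2^{-qj}|B|\quad\text{for }Q\in\mathcal Q_j(B). \tag{2}
$$

Let $n_Q$ be the number of design points in $Q$. Let $J_B\ge-1$ be the largest $J$ such that $n_Q\ge1$ for all $Q\in\mathcal Q_j(B)$ and $0\le j\le J$. Define
$$
\mathcal L_B(v)=\sum_{j=0}^{J_B}\gamma^j\sum_{Q\in\mathcal Q_j(B)}
\Big(\frac1{n_Q}\sum_{X_i\in Q}\big(Y_i-v(X_i)\big)\Big)^2 .
$$
Residuals are averaged before they are squared, and fine scales receive little weight.

> **Algorithm 1 (Multiscale physics-informed regression).**
>
> 1. **Input:** the data, the class $\mathcal F$ and a target region $D\Subset\Omega$.
> 2. **Covering:** choose a finite, nonrandom family $\mathcal B$ of balls $B\subset\Omega$ of radius at most one, such that the balls $\frac12B$ cover $D$.
> 3. **Fitting:** return $\hat u\in\mathcal F$ minimizing $\mathcal L(v)=\sum_{B\in\mathcal B}|B|\,\mathcal L_B(v)$ up to an additive error $1/n$.

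The loss depends continuously on finitely many point values. A measurable $\hat u$ can therefore be selected from a countable dense subset of $\mathcal F$.

## 5. Interior error analysis and the minimax rate

We first prove attenuation at one scale and then close a recursion across scales. The resulting deterministic inequality gives both the upper and the lower bound. Assumption 3.1 is in force throughout, and $w$ denotes a difference of two members of $\mathcal F$.

### 5.1 Exponential attenuation by data

**Lemma 5.1 (Attenuation at one scale).** Let $U\subset\Omega$ be open and $Ah\le1$. Suppose that $\inf_Q|w|\le\eta$ for every cell $Q\subset U$ of size $h$. If $k\ge1$ is an integer and $B_{kAh}(x)\subset U$, then
$$
|w(x)|\le2\eta+\tau+e^{-k}\sup_U|w| .
$$

*Proof.* Let $m_k$ be the supremum of $|w(x)|$ over the points $x\in U$ with $B_{kAh}(x)\subset U$, so that $m_0=\sup_U|w|$.

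Suppose that $B_{(k+1)Ah}(x)\subset U$. Then $|w|\le m_k$ on $B_{Ah}(x)$. This ball contains the cell $Q$ of $x$, since $A>1$. Apply (A3) with $r=Ah$ and take the infimum over $y\in Q$. Since $C_0A^{-\alpha}=e^{-1}$,
$$
m_{k+1}\le\eta+e^{-1}(m_k+\tau).
$$
Summing the geometric series proves the claim. ∎

This is the counterpart of the attenuation lemma of Kim et al. (2025). Their decay rate is fixed by the discount and the coefficients. Here it is $1/(Ah)$, which grows as the data become denser.

### 5.2 A closed recursion and the risk bound

**Proposition 5.2 (Closed multiscale estimate).** Let $B=B_R(z)\subset\Omega$ with $R\le1$, and put $\eta_j=\max_{Q\in\mathcal Q_j(B)}\inf_Q|w|$. For every $J\ge0$,
$$
\sup_{\frac12B}|w|\le2\sum_{j=0}^J\gamma^j\eta_j+2\tau+2Ke^{-2^J}.
$$

*Proof.* Define $R_0=R/2$ and $R_{j+1}=R_j+LAh_j$. The choice of $j_0$ gives $R_j\le3R/4$ for all $j$. Let $G_j=\sup_{B_{R_j}(z)}|w|$.

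Apply Lemma 5.1 with $U=B_{R_{j+1}}(z)$, $h=h_j$ and $k=L$. Since $e^{-L}\le\gamma$,
$$
G_j\le2\eta_j+\tau+\gamma G_{j+1}.
$$
At level $J$, take instead $U=B$ and $k=2^J$. This is allowed because $2^JAh_J\le R/4$, and it gives
$$
G_J\le2\eta_J+\tau+2Ke^{-2^J}.
$$
Substituting successively, and using $\sum_j\gamma^j\le2$, gives the stated bound on $G_0$. ∎

**Theorem 5.3 (Parametric interior rate).** Let $\hat u$ be any estimator with values in $\mathcal F$, and put $\epsilon_n=\mathbb E(\mathcal L(\hat u)-\mathcal L(u))_+$. Then
$$
\mathbb E\sum_{B\in\mathcal B}|B|\sup_{\frac12B}|\hat u-u|^2
\le C\epsilon_n+C\sum_{B\in\mathcal B}\Big(\frac{\sigma^2}n+|B|\tau^2+|B|K^2e^{-c(n|B|)^{1/(q+1)}}\Big), \tag{3}
$$
where $c,C$ depend only on $d,\alpha,C_0,p_0$. In particular, for a fixed $D\Subset\Omega$ and a fixed covering, Algorithm 1 satisfies
$$
\mathbb E\|\hat u-u\|_{L^\infty(D)}^2\le C_D\Big(\frac{1+\sigma^2}n+\tau^2+K^2e^{-c_Dn^{1/(q+1)}}\Big). \tag{4}
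$$

*Proof.* Put $w=\hat u-u$ and fix $B\in\mathcal B$.

*Step 1 (from averages to point values).* Suppose that $n_Q\ge1$. Since $Q$ is convex and $w$ is continuous, $w$ takes its sample average over $Q$ at some point of $Q$. This average is the difference of the mean residuals of $u$ and $\hat u$. Hence
$$
\sum_{j\le J_B}\gamma^j\eta_j^2\le2\mathcal L_B(u)+2\mathcal L_B(\hat u).
$$
Proposition 5.2 and the Cauchy–Schwarz inequality give
$$
\sup_{\frac12B}|w|^2\le C\Big(\mathcal L_B(u)+\mathcal L_B(\hat u)+\tau^2+K^2e^{-2^{J_B+1}}\Big). \tag{5}
$$
This also holds when $J_B=-1$, because $|w|\le2K$.

*Step 2 (noise).* Given the design, the mean noise in a nonempty cell has second moment at most $\sigma^2/n_Q$. Since $n_Q$ is binomial,
$$
\mathbb E\frac{\mathbf 1\{n_Q\ge1\}}{n_Q}\le\mathbb E\frac2{n_Q+1}\le\frac2{np_0|Q|}.
$$
By (2) and $\gamma4^q=1/2$,
$$
\mathbb E\mathcal L_B(u)\le\frac{C\sigma^2}{n|B|}\sum_{j\ge0}\gamma^j4^{qj}\le\frac{C\sigma^2}{n|B|}.
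$$

*Step 3 (amplitude).* If $J_B+1=j$, some cell of $\mathcal Q_j(B)$ is empty. A union bound gives
$$
\mathbb Ee^{-2^{J_B+1}}\le C\sum_{j\ge0}2^{qj}\exp\big(-2^j-cn|B|2^{-qj}\big)\le Ce^{-c(n|B|)^{1/(q+1)}}.
$$
The last inequality uses $y/2+ty^{-q}\ge t^{1/(q+1)}/2$ for $y,t>0$, together with $\sum_j2^{qj}e^{-2^{j-1}}<\infty$.

Multiply (5) by $|B|$, sum over $\mathcal B$, and use $\mathbb E\mathcal L(\hat u)\le\mathbb E\mathcal L(u)+\epsilon_n$. This proves (3). For Algorithm 1 we have $\epsilon_n\le1/n$, and (4) follows on dividing by $\min_B|B|$. ∎

The theorem also covers minimization over a subclass $\mathcal G\subset\mathcal F$, such as neural networks with bounded amplitude and PDE residual. By (2),
$$
\mathcal L_B(g)\le2\mathcal L_B(u)+C\|g-u\|_\infty^2 .
$$
The only change in (4) is therefore an added term $C_D\inf_{g\in\mathcal G}\|g-u\|_\infty^2$.

### 5.3 A lower bound for every equation and the main theorem

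From now on $\Omega=(0,1)^d$. For $0<\delta<1/2$ we use the following covering $\mathcal B_\delta$ of $\Omega_\delta$. For each dyadic $R\in(\delta/2,1/2]$, choose a maximal $R/2$-separated subset of $\{x:R\le\rho(x,\Omega^c)<2R\}$, and take the balls of radius $R$ centered at its points. Their halves cover $\Omega_\delta$. Since $|\Omega\setminus\Omega_r|\le Cr$, a volume comparison shows that
$$
\mathcal B_\delta\text{ contains at most }CR^{1-q}\text{ balls of radius }R. \tag{6}
$$

A lower bound requires that the boundary values really are free.

**Assumption 5.4 (Free boundary values).** The class $\mathcal F$ is uniformly elliptic or parabolic with defect $0$, and $c_0\ge0$ in (1). There are $u_0\in\mathcal F\cap C(\overline\Omega)$ and $\bar\eta>0$ with the following property. For every $g\in C(\overline\Omega)$ with $|g|\le\bar\eta$, some $v\in\mathcal F\cap C(\overline\Omega)$ equals $u_0+g$ on the boundary. In the parabolic case, this refers to the parabolic boundary.

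For equations with $c_0\ge0$, this holds when the Dirichlet problem is solvable for continuous data and $\mathcal F$ consists of all solutions bounded by some $K>\|u_0\|_\infty$. Examples are linear divergence-form equations with measurable coefficients and Bellman equations with smooth coefficients (Gilbarg and Trudinger, 2001, Chapters 8 and 17).

We use Fano's inequality in the following form, where $d_H$ is the Hamming distance.

**Lemma 5.5 (Testing bound).** Let $N\ge20$, and let $\Theta\subset\{\pm1\}^N$ have at least $2^{N/2}$ elements. Suppose that functions $v_\theta\in\mathcal F$ satisfy, for all $\theta,\theta'\in\Theta$,
$$
\|v_\theta-v_{\theta'}\|_{L^2(D)}^2\ge\Delta\,d_H(\theta,\theta'),\qquad
\|v_\theta-v_{\theta'}\|_{L^2(\Omega)}^2\le\frac{\sigma^2N}{20n}.
$$
Then $\mathcal R_n(\mathcal F,D)\ge\Delta N/160$.

*Proof.* A Hamming ball of radius $N/20$ has at most $2^{0.3N}$ points. Thus $\Theta$ contains $m\ge2^{N/5}\ge16$ points at mutual distance greater than $N/20$.

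The Kullback–Leibler divergences between the corresponding sample laws are at most $N/40\le\frac14\log m$. By Fano's inequality, every test has average error probability at least $1/2$. Hence the risk is at least $\frac12\cdot\frac14\cdot\frac{\Delta N}{20}$. ∎

**Theorem 5.6 (Minimax rate as a function of the buffer).** Under Assumptions 3.1 and 5.4, there are $\delta_0,n_0,c,C>0$ such that, for all $0\le\delta\le\delta_0$ and $n\ge n_0$,
$$
\frac cn\max\{\delta,n^{-1/q}\}^{1-q}\le\mathcal R_n(\mathcal F,\Omega_\delta)\le\frac Cn\max\{\delta,n^{-1/q}\}^{1-q}.
$$
The constants depend only on $d,p,\nu,\Lambda,K,\bar\eta,\sigma$.

*Proof.* *Step 1 (upper bound).* Put $\delta'=\max\{\delta,n^{-1/q}\}$ and run Algorithm 1 with $\mathcal B_{\delta'}$. The function $t\mapsto te^{-ct^{1/(q+1)}}$ is bounded, so each summand in (3) is at most $C/n$. By (6) and $q\ge2$, the risk on $\Omega_{\delta'}$ is at most $C(\delta')^{1-q}/n$. If $\delta<\delta'$, the remaining layer contributes at most $CK^2\delta'$, and in that case $\delta'=(\delta')^{1-q}/n$.

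*Step 2 (many separated solutions).* Let $h\le1/8$ and $0<\eta\le\bar\eta$. Choose $N\ge ch^{1-q}$ points $z_k$ on the face $\{x_1=0\}$, at mutual $\rho$-distance at least $4h$ and with their other coordinates in $[1/4,3/4]$.

For $\theta\in\{\pm1\}^N$, choose a continuous $g_\theta$ with $|g_\theta|\le\eta$ and $g_\theta=\eta\theta_k$ on $B_h(z_k)$. Let $v_\theta$ be the corresponding solution from Assumption 5.4, and put $w_\theta=v_\theta-u_0$.

The maximum principle gives $|w_\theta|\le\eta$. The boundary Hölder estimate for (1), found in the chapters cited after Definition 3.2, gives $\alpha'>0$ such that
$$
|w_\theta(x)-\eta\theta_k|\le C\eta\big(\rho(x,z_k)/h\big)^{\alpha'},\qquad x\in B_h(z_k)\cap\Omega .
$$
Hence, for a fixed small $\kappa\in(0,1/2)$, we have $\theta_kw_\theta\ge\eta/2$ on $B_{2\kappa h}(z_k)\cap\{x_1>\kappa h\}$. These sets are disjoint, lie in $\Omega_{\kappa h}$, and have volume $ch^q$. Therefore
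$$
\|v_\theta-v_{\theta'}\|_{L^2(\Omega_{\kappa h})}^2\ge c\eta^2h^q\,d_H(\theta,\theta'). \tag{7}
$$

*Step 3 (counting interior behaviors).* These solutions may differ by order $\eta$ deep in the interior. Since the equation is nonlinear, such differences cannot be cancelled by superposition. We remove them by pigeonholing.

Let $M\ge2$ and $Mh<1/2$. For each $B\in\mathcal B_{Mh}$ of radius $R$, each $j\ge0$, and each $Q\in\mathcal Q_j(B)$ with center $x_Q$, record the integer
$$
\Big\lfloor\frac{w_\theta(x_Q)+\eta}{t_{R,j}}\Big\rfloor,\qquad t_{R,j}=\eta\,\frac hR\,4^{qj}.
$$
This integer is zero unless $4^{qj}\le2R/h$. By (2), at most $C(R/h)^{1/2}$ cells of $B$ meet that condition, and each of their records takes at most $3R/h$ values. By (6), the logarithm of the number of possible complete records is at most
$$
C\sum_{R>Mh/2}R^{1-q}\Big(\frac Rh\Big)^{1/2}\log\frac{3R}h
\le Ch^{1-q}\sum_{R>Mh/2}\Big(\frac Rh\Big)^{7/4-q}\le CM^{-1/4}N,
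$$
where the sums run over dyadic $R$.

Fix $M$ so large that this is at most $\frac N2\log2$. Then some set $\Theta$ of at least $2^{N/2}$ sign vectors shares a single record.

*Step 4 (attenuation).* Let $\theta,\theta'\in\Theta$ and $w=v_\theta-v_{\theta'}$. Equality of the records gives $\eta_j\le t_{R,j}$ in Proposition 5.2. Letting $J\to\infty$ there,
$$
\sup_{\frac12B}|w|\le2\eta\frac hR\sum_{j\ge0}2^{-j}=4\eta\frac hR .
$$
Using $|w|\le2\eta$ on $\Omega\setminus\Omega_{Mh}$ and (6) on $\Omega_{Mh}$, we obtain
$$
\|w\|_{L^2(\Omega)}^2\le CM\eta^2h+C\sum_{R>Mh/2}R\,\frac{\eta^2h^2}{R^2}\le C\eta^2h. \tag{8}
$$

*Step 5 (testing).* Take $h=\max\{\delta/\kappa,n^{-1/q}\}$. If $\delta_0$ is small and $n_0$ is large, then $h\le1/8$, $Mh<1/2$ and $N\ge20$.

Put $\eta^2=c_1/(nh^q)$, which is at most $c_1$. For a small constant $c_1$, we have $\eta\le\bar\eta$ and the right side of (8) is at most $\sigma^2N/(20n)$. Since $\Omega_{\kappa h}\subset\Omega_\delta$, Lemma 5.5 and (7) give
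$$
\mathcal R_n(\mathcal F,\Omega_\delta)\ge cN/n\ge ch^{1-q}/n. \qquad ∎
$$

For $\delta\ge n^{-1/q}$, the problem on $\Omega_\delta$ thus behaves like a parametric one with about $\delta^{1-q}$ parameters, one for each boundary patch of size $\delta$. On the whole domain the risk is of order $n^{-1/q}$. The dependence of the exponent of $n$ on the dimension comes entirely from the boundary layer.

## 6. Linear equations: a characterization of the parametric rate

Some interior regularity is necessary, and for constant coefficients the exact condition can be identified. Let $P$ be a nonconstant real polynomial and $s>d/2$ an integer. On $\Omega=(0,1)^d$, put
$$
\mathcal F_{P,s}=\{v:\ P(\partial)v=0,\ \|v\|_{H^s(\Omega)}\le1\}.
$$

The operator $P(\partial)$ is *hypoelliptic* if all its distributional solutions are smooth. We use two classical facts (Hörmander, 1983, Chapters X–XI). First, $P(\partial)$ has a fundamental solution. Second, it is hypoelliptic if and only if
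$$
\{\zeta\in\mathbb C^d:\ P(\zeta)=0,\ |\operatorname{Re}\zeta|\le b\}
$$
is bounded for every $b$.

**Theorem 6.1 (Dichotomy).** Let $D\Subset\Omega$ be open and nonempty. If $P(\partial)$ is hypoelliptic, then $\mathcal R_n(\mathcal F_{P,s},D)\asymp1/n$. Otherwise,
$$
\mathcal R_n(\mathcal F_{P,s},D)\ge cn^{-2s/(2s+1)}.
$$

*Proof.* *Step 1 (hypoelliptic case).* A real fundamental solution $E$ is smooth away from the origin. Let $\chi$ be a smooth cutoff equal to one near the origin, with $\overline D-\operatorname{supp}\chi\subset\Omega$. Then $P(\partial)(\chi E)$ is the Dirac mass minus a function $k\in C_c^\infty$.

Convolving with $u$ gives $u=k*u$ on $D$. Hence $n^{-1}\sum_iY_i\,k(x-X_i)$ is unbiased for $u(x)$, with variance $O(1/n)$ uniformly on $D$. For the lower bound, test $0$ against $cn^{-1/2}\operatorname{Re}e^{\zeta\cdot x}$, where $P(\zeta)=0$.

*Step 2 (solutions that are not attenuated).* Suppose that $P(\partial)$ is not hypoelliptic. For some $b$, the set
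$$
\{|\operatorname{Im}\zeta|:\ P(\zeta)=0,\ |\operatorname{Re}\zeta|\le b\}\subset\mathbb R
$$
is unbounded. By the Tarski–Seidenberg theorem it is semialgebraic, so it contains a half-line.

For every large $T$ we may therefore choose roots $\zeta_k$, $k\ge1$, with $|\operatorname{Re}\zeta_k|\le b$ and $|\operatorname{Im}\zeta_k|=kT$. Put $\zeta_{-k}=\overline{\zeta_k}$ and $e_k(x)=e^{\zeta_k\cdot x}$. For $k\ne l$,
$$
|\operatorname{Im}(\zeta_k-\zeta_l)|\ge T\max\{1,\big||k|-|l|\big|\}.
$$

Fix a nonzero $\varphi\in C_c^\infty$ with $\varphi\ge0$. The diagonal entries of the Gram matrix $(\int\varphi\,e_k\overline{e_l})$ lie between two positive constants independent of $T$. Integrating by parts twice shows that its off-diagonal absolute row sums are at most $CT^{-2}$.

Apply this once with $\varphi\le\mathbf 1_D$ and once with $\varphi\ge\mathbf 1_\Omega$, and fix $T$ large. For all finitely supported complex sequences $(y_k)$,
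$$
c\sum|y_k|^2\le\Big\|\sum y_ke_k\Big\|_{L^2(D)}^2\le\Big\|\sum y_ke_k\Big\|_{L^2(\Omega)}^2\le C\sum|y_k|^2. \tag{9}
$$

*Step 3 (testing).* Let $N=20\lceil n^{1/(2s+1)}\rceil$ and consider the real solutions
$$
v_\theta=\sqrt{c_1/n}\,\sum_{k=1}^N\theta_k(e_k+e_{-k}),\qquad\theta\in\{\pm1\}^N .
$$
Applying (9) to their derivatives gives $\|v_\theta\|_{H^s}^2\le Cc_1N^{2s+1}/n\le1$ for small $c_1$. By (9) again, Lemma 5.5 applies with $\Delta=c/n$ once $c_1$ is small enough. The risk is therefore at least $cN/n$. ∎

The Laplace and heat equations fall on the first side of the dichotomy, and the wave and transport equations on the second. For $d=2$, the second bound is already the Sobolev rate in dimension $d-1$.

## 7. Least squares misses the interior rate

We now show that the choice of loss matters. Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^3$. Let the design law $\mu$ be uniform on $\mathbb B$, with empirical measure $\mu_n$. In this section $\|\cdot\|_p$ is the norm of $L^p(\mu)$, and $\|v\|_{H^2}^2=\|v\|_2^2+\|D^2v\|_2^2$.

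With $|\cdot|$ denoting the Frobenius norm, consider the Hamilton–Jacobi–Bellman equation
$$
\sup_{|a|\le\varepsilon}\operatorname{tr}\big((I+a)D^2v\big)=\Delta v+\varepsilon|D^2v|=0. \tag{10}
$$
Its set $\mathcal S$ of $H^2(\mathbb B)$ solutions is closed under addition of constants and multiplication by nonnegative numbers. With the equation imposed exactly, the penalized estimator of Doumèche et al. (2024) takes the form
$$
\hat v_\lambda\in\operatorname*{arg\,min}_{v\in\mathcal S}\ \frac1n\sum_{i=1}^n\big(Y_i-v(X_i)\big)^2+\lambda\|v\|_{H^2}^2 . \tag{11}
$$

This estimator fits noise in a boundary layer. We will see that the nonlinearity turns those oscillations into an interior bias. For $0<h\le1$, put
$$
\omega(x)=1+h-|x|,\qquad \|v\|_\omega^2=\|v\|_2^2+\|\omega^2D^2v\|_2^2 .
$$

**Lemma 7.1 (Structure of the solution set).** There are absolute constants $\varepsilon_0,C>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.

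**(a)** For $v\in\mathcal S$,
$$
C^{-1}\|v\|_\omega^2\le\|v\|_2^2+h^4\|v\|_{H^2}^2\le C\|v\|_\omega^2 .
$$
Moreover, $\mathcal S$ satisfies (A3) with $\tau=0$, and the minimum in (11) is attained.

**(b)** Let $H$ be a harmonic polynomial of degree at most $1/h$. Then $\|H\|_\omega\le C\|H\|_2$, and some $v\in\mathcal S$ satisfies $\|v-H\|_\omega\le C\varepsilon\|H\|_2$.

**(c)** For $v\in\mathcal S$,
$$
\|v\|_1\le C\varepsilon^{-1}\big(|\mu(v)|+\|v\|_{L^1(\frac12\mathbb B)}\big).
$$

*Proof.* Let $U$ be a Euclidean ball and $\varrho$ the distance to its boundary. Summing the interior $H^2$ estimate for the Laplacian over a Whitney covering gives the scale-invariant inequality
$$
\|\varrho^2D^2w\|_{L^2(U)}\le C\big(\|w\|_{L^2(U)}+\|\varrho^2\Delta w\|_{L^2(U)}\big). \tag{12}
$$

(a) A difference $w$ of members of $\mathcal S$ satisfies $|\Delta w|\le\varepsilon|D^2w|$. For small $\varepsilon$ and $U\subset\mathbb B$, the last term in (12) can be absorbed, so
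$$
\|\varrho^2D^2w\|_{L^2(U)}\le C\|w\|_{L^2(U)} .
$$
Taking $U=\mathbb B$, and noting that $0\in\mathcal S$ and $\omega=\varrho+h$, proves the norm equivalence. Taking smaller balls and using the embedding $H^2\subset C^{1/2}$ proves (A3).

The same inequality shows that a sequence in $\mathcal S$ converging weakly in $H^2$ converges strongly in $H^2_{\rm loc}$. Hence $\mathcal S$ is weakly closed, and minimizers exist.

(b) Take $U=(1+h)\mathbb B$, so that $\varrho=\omega$. For $\varphi\in C_c^\infty(U)$, Hardy's inequality gives
$$
\|\omega^{-2}\varphi\|_{L^2(U)}\le C\|D^2\varphi\|_{L^2(U)}=C\|\Delta\varphi\|_{L^2(U)} .
$$
If $\omega^2f\in L^2(U)$, the functional $\Delta\varphi\mapsto\int f\varphi$ is therefore bounded. Let $Gf$ be its Riesz representer in the $L^2$-closure of $\Delta C_c^\infty(U)$. Then $G$ is linear and $\Delta Gf=f$. By (12),
$$
\|Gf\|_{\mathcal X}\le C\|\omega^2f\|_{L^2(U)},\qquad
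\|w\|_{\mathcal X}:=\|w\|_{L^2(U)}+\|\omega^2D^2w\|_{L^2(U)} .
$$

Homogeneous harmonic polynomials of different degrees are orthogonal on centered balls. Together with (12), this gives
$$
\|H\|_{\mathcal X}\le C(1+h)^{1/h+3/2}\|H\|_2\le C\|H\|_2 .
$$
For small $\varepsilon$, the map $v\mapsto H-\varepsilon G|D^2v|$ is a contraction in $\mathcal X$. Its fixed point solves (10) and satisfies $\|v-H\|_{\mathcal X}\le C\varepsilon\|H\|_2$. Restricting it to $\mathbb B$ proves (b).

(c) For $r=|x|\ge1/2$, put
$$
\Gamma(x)=\frac{(1-r)^2(r+2)}{6r},
$$
and extend $\Gamma$ smoothly and positively to $\frac12\mathbb B$. Then $\Gamma\ge c(1-r)^2$ on $\mathbb B$, $\Delta\Gamma=1$ for $r\ge1/2$, and $\Gamma$ vanishes with its gradient on $\partial\mathbb B$. Green's identity gives
$$
\varepsilon\int_{\mathbb B}\Gamma|D^2v|=-\int_{\mathbb B}v\,\Delta\Gamma\le C|\mu(v)|+C\|v\|_{L^1(\frac12\mathbb B)} .
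$$
For a function $g$ of one variable, Taylor's formula at $1/2$ gives
$$
\int_{1/2}^1|g|\le C\int_{1/4}^{1/2}|g|+C\int_{1/4}^1(1-r)^2|g''| .
$$
Apply this along rays, integrate over directions, and combine the two inequalities. ∎

**Theorem 7.2 (Interior error of least squares).** There is $\varepsilon>0$ with the following property. Let $u=0$, let the noise be standard Gaussian, and fix $0<\beta<1/4$. Suppose that $\lambda=\lambda_n\to0$ and $\lambda n^{4/5}\to\infty$. Then, for all large $n$, with probability at least $1/2$ every minimizer in (11) satisfies
$$
\|\hat v_\lambda\|_{L^2(\frac12\mathbb B)}^2\ge\frac{\lambda^{-\beta}}n .
$$

*Proof.* Put
$$
h=\lambda^{1/4},\qquad a_n=\frac1{h\sqrt n},\qquad Z(v)=\frac1n\sum_i\xi_iv(X_i).
$$
Then $h\to0$ and $nh^5\to\infty$. Write $\|\cdot\|_*$ for the norm dual to $\|\cdot\|_\omega$. Fix $b>0$ with $(1-2b)/4>\beta$.

*Step 1 (empirical estimates).* For $x\in\mathbb B$ and $r\le1$, the convex set $\{y\in\mathbb B:|y-x|<r\}$ contains the ball of radius $r/2$ centered at $(1-r/2)x$. The rescaled Sobolev embedding on this set, with $r=\omega(x)/2$, gives
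$$
|v(x)|^2\le C\omega(x)^{-3}\|v\|_\omega^2 .
$$
Thus evaluation at $x$ has a representer $k_x$ with $\|k_x\|_\omega^2\le C\omega(x)^{-3}$. Taking second moments of sums of independent Hilbert-valued variables,
$$
\mathbb E\|Z\|_*^2+\mathbb E\|\mu_n-\mu\|_*^2\le\frac Cn\int_{\mathbb B}\omega^{-3}\le Ca_n^2 .
$$
The same computation for $k_x\otimes k_x$ in the Hilbert–Schmidt norm gives
$$
\mathbb E\sup_{\|v\|_\omega\le1}|(\mu_n-\mu)(v^2)|^2\le\frac Cn\int_{\mathbb B}\omega^{-6}\le\frac C{nh^5}\to0 .
$$

Harmonic polynomials of degree at most $1/h$ form a space of dimension $(\lfloor1/h\rfloor+1)^2\ge h^{-2}$. Take an $L^2(\mu)$-orthonormal basis of it. By the last display and Lemma 7.1(b), its empirical Gram matrix is at least $\frac12I$ with probability tending to one.

Given the design, the values of $\sqrt nZ$ on this basis are centered Gaussian with that covariance. Hence, with probability tending to one, some such polynomial satisfies
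$$
\|H\|_2=1,\qquad Z(H)\ge a_n/2. \tag{13}
$$

*Step 2 (fitting noise requires $L^1$ mass).* Let $r=\kappa h$, where $\kappa\le1/2$ will be fixed below. Let $Sv(x)$ be the value at $x$ of the best affine $L^2$ approximation of $v$ on the ball of radius $r/2$ centered at $(1-r/2)x$. Then
$$
Sv(x)=\int\psi(x,y)v(y)\,d\mu(y),\qquad|\psi(x,y)|\le Cr^{-3}\mathbf 1\{|x-y|\le r\}.
$$
The Bramble–Hilbert lemma gives $|v(x)-Sv(x)|^2\le Cr\,\omega(x)^{-4}\|v\|_\omega^2$. Consequently,
$$
\mathbb E\|Z\circ(I-S)\|_*^2\le\frac{Cr}{nh^3}=C\kappa a_n^2 .
$$

Next, $Z(Sv)=\int\zeta v\,d\mu$, where $\zeta(y)=n^{-1}\sum_i\xi_i\psi(X_i,y)$. Since $nr^3\to\infty$, Rosenthal's inequality gives $\mathbb E|\zeta(y)|^m\le C_m(nr^3)^{-m/2}$ for $m\ge2$.

Put $T=h^{-b}(nr^3)^{-1/2}$ and choose $m$ with $b(m-2)>1$. Then
$$
\mathbb E\big\|\zeta\,\mathbf 1\{|\zeta|>T\}\big\|_2^2\le\frac{C_mh^{b(m-2)}}{nr^3}=o(a_n^2).
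$$

By Markov's inequality, for large $n$ there is an event of probability at least $1/2$ on which (13) holds and, for all $v\in H^2(\mathbb B)$,
$$
\begin{aligned}
&|Z(v)|+|(\mu_n-\mu)(v)|\le Ca_n\|v\|_\omega,\qquad |Z(1)|\le Cn^{-1/2},\\
&|(\mu_n-\mu)(v^2)|\le o(1)\|v\|_\omega^2,\\
&Z(v)\le T\|v\|_1+C\sqrt\kappa\,a_n\|v\|_\omega .
\end{aligned} \tag{14}
$$
Here $C$ depends on neither $\varepsilon$ nor $\kappa$. We work on this event.

*Step 3 (the estimator fits noise).* Up to a constant, the objective in (11) is
$$
\mathcal N(v)^2-2Z(v),\qquad \mathcal N(v)^2=\mu_n(v^2)+\lambda\|v\|_{H^2}^2 .
$$
By Lemma 7.1(a) and (14), $\mathcal N(v)\asymp\|v\|_\omega$ on $\mathcal S$. Since $\mathcal S$ is a cone, a minimizer $\hat v$ satisfies
$$
Z(\hat v)=\mathcal N(\hat v)^2,\qquad\mathcal N(\hat v)\ge Z(v)/\mathcal N(v)\quad\text{for all }v\in\mathcal S\setminus\{0\}.
$$

The equality and (14) give $\|\hat v\|_\omega\le Ca_n$. In the inequality, take the solution $v$ that Lemma 7.1(b) associates with the polynomial in (13). Then $\mathcal N(v)\le C$, and
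$$
Z(v)\ge a_n/2-C\varepsilon a_n\ge a_n/4
$$
once $\varepsilon$ is fixed small enough. Hence $Z(\hat v)\ge ca_n^2$.

Now fix $\kappa$ so small that the last term in (14), evaluated at $\hat v$, is at most half of this lower bound. It follows that
$$
\|\hat v\|_1\ge ca_n^2/T\ge c\,h^{b-1/2}n^{-1/2}. \tag{15}
$$

*Step 4 (the error reaches the interior).* Optimality under addition of constants gives
$$
(1+\lambda)\mu(\hat v)=Z(1)-(\mu_n-\mu)(\hat v).
$$
Since $nh^4\to\infty$, we obtain $|\mu(\hat v)|\le C(n^{-1/2}+a_n^2)\le Cn^{-1/2}$. This is negligible compared with (15). Lemma 7.1(c) and the Cauchy–Schwarz inequality therefore yield
$$
\|\hat v\|_{L^2(\frac12\mathbb B)}^2\ge c\,h^{2b-1}/n=c\,\lambda^{-(1-2b)/4}/n .
$$
For large $n$, this exceeds $\lambda^{-\beta}/n$. ∎

The theorem covers the Sobolev tuning $\lambda=n^{-4/7}$ and the tuning $\lambda=n^{-2/3}$ for dimension $d-1$. Their interior risks are at least $n^{-6/7-o(1)}$ and $n^{-5/6-o(1)}$, respectively. By Lemma 7.1(a) and Theorem 5.3, Algorithm 1 has interior risk $O(1/n)$ for the same equation, uniformly over $\{v\in\mathcal S:|v|\le K\}$.

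## 8. Discussion and Conclusion

A uniformly elliptic or parabolic equation makes regression parametric away from the boundary, even when the equation is nonlinear and its boundary values are unknown. One deterministic attenuation estimate gives both sides of the minimax rate. It converts averaged residuals into a uniform error bound, and it shows that many different boundary data produce nearly the same interior solution. For constant-coefficient equations, the parametric rate holds exactly in the hypoelliptic case. For nonlinear equations, attaining it can depend on the choice of loss.

The results have several limits. Algorithm 1 is generally nonconvex for nonlinear equations, and we give no bound on its running time. The constants depend on the dimension and are not optimized. The dependence on the defect $\tau$ is only an upper bound. The two-sided rate is proved on cubes, and Theorem 7.2 concerns one equation and the stated range of penalties. Open directions include efficient fitting, degenerate nonlinear equations, and exact interior rates for operators that are not hypoelliptic.

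## References

Arnone, E., Kneip, A., Nobile, F., Sangalli, L.M., 2022. Some first results on the consistency of spatial regression with partial differential equation regularization. *Statistica Sinica* 32.

Bickel, P.J., Ritov, Y., 2003. Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31.

Binev, P., Bonito, A., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., 2024. Solving PDEs with incomplete information. *SIAM Journal on Numerical Analysis* 62.

Brogat-Motte, L., Bona-Pellissier, J., Meanti, G., Rosasco, L., 2026. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901.

Collet, P., Eckmann, J.-P., 1999. Extensive properties of the complex Ginzburg–Landau equation. *Communications in Mathematical Physics* 200.

Davies, P.L., Kovac, A., 2001. Local extremes, runs, strings and multiresolution. *Annals of Statistics* 29.

Doumèche, N., 2026. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

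Doumèche, N., Bach, F., Biau, G., Boyer, C., 2024. Physics-informed machine learning as a kernel method. *Conference on Learning Theory*. arXiv:2402.07514.

Doumèche, N., Bach, F., Biau, G., Boyer, C., 2025. Physics-informed kernel learning. *Journal of Machine Learning Research*. arXiv:2409.13786.

Foias, C., Temam, R., 1984. Determination of the solutions of the Navier–Stokes equations by a set of nodal values. *Mathematics of Computation* 43.

Gilbarg, D., Trudinger, N.S., 2001. *Elliptic Partial Differential Equations of Second Order*. Springer.

Hörmander, L., 1983. *The Analysis of Linear Partial Differential Operators II*. Springer.

Kim, Y., Kim, M., Kim, Y., Cho, N., 2025. Physics-informed policy iteration for high-dimensional Hamilton–Jacobi–Bellman equations: Interior error bounds without boundary data. arXiv:2508.01718.

Lieberman, G.M., 1996. *Second Order Parabolic Differential Equations*. World Scientific.

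Målqvist, A., Peterseim, D., 2014. Localization of elliptic multiscale problems. *Mathematics of Computation* 83.

Nemirovski, A.S., 1985. Nonparametric estimation of smooth regression functions. *Soviet Journal of Computer and Systems Sciences* 23.

Nitsche, J.A., Schatz, A.H., 1974. Interior estimates for Ritz–Galerkin methods. *Mathematics of Computation* 28.

Scampicchio, A., Toso, L.F., Rickenbach, R., Anderson, J., Zeilinger, M.N., 2025. Physics-informed learning under mixing: How physical knowledge speeds up learning. arXiv:2509.24801.

*When does physical information help learning? Minimax rates for regression under an approximate physical law*, 2026. arXiv:2612.37278.

Yang, Y., Barron, A., 1999. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics* 27.
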